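# Beyond DU-Shapley: A Sharp Size Threshold and a Fourier Criterion for Valuing Randomly Split Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

DU-Shapley values a dataset against the pool of all other data, ignoring who owns what inside that pool. We determine how accurate such *pooled rules* can be when the data are split uniformly at random among $I$ owners of prescribed sizes, and the utility is a monotone function of the realized data. For utilities whose gain occurs between one quarter and three quarters of the pool, the worst-case $\ell_1$ error of the best pooled rule has order $\min\{1,\sqrt p\ln I\}$, where $p$ bounds the owners' shares of the data. Uniform consistency over this class is therefore possible exactly when $p=o(1/\ln^2I)$. The optimal rate is attained by summing Data Shapley values, and by the mean of a randomly shifted DU-Shapley. The unshifted method can fail even when sizes are comparable. In large markets below the threshold, with a rescaled learning curve continuous at its endpoints, we prove that its mean is always consistent if and only if the Fourier transform of the curve's derivative vanishes at infinity.

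## 1 Introduction

Organizations that train a model on their combined data need a way to divide the resulting gain. The Shapley value [7] gives a principled division, but it involves exponentially many coalitions of owners. Garrido-Lucero et al. [1] proposed a proxy, DU-Shapley, which merges the other owners' datasets and replaces coalitions by subsamples of evenly spaced sizes. For a smooth utility that depends only on the number of points, they bound the error per owner by $O(\ln I/I)$, with constants depending on the utility and the sizes.

Their work raises two questions about unequal datasets. They identify owners with much more data than the others as a limitation. How much inequality can *any* method based on pooling tolerate? Their bound also needs two derivatives. What regularity does DU-Shapley really require? We study both questions in their homogeneous setting, while allowing the utility to depend on the actual points. Since the average Shapley value is $1/I$, we measure the total error over all owners.

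**Contributions.** All results concern monotone utilities and uniformly random splits.

1. We construct utilities on which every pooled rule has error $\Omega(\min\{1,\sqrt p\ln I\})$, where $p$ is the largest share (Theorem 1). The construction uses at most two dataset sizes and applies to rules with unlimited computation.
2. We prove a matching upper bound for arbitrary sizes, up to the utility gained near the empty set and near the full pool (Theorem 2). This locates the threshold at $p\asymp1/\ln^2I$ (Corollary 3).
3. Among rescaled learning curves continuous at their endpoints, we characterize those for which the mean of DU-Shapley is consistent in large markets below the threshold (Theorem 4). Absolute continuity suffices. No Hölder condition of exponent below one does.

**Additional Related Work.** Tamine et al. [2] prove relative consistency of DU-Shapley for a fixed owner, assuming a smooth function of a mean embedding and a nonzero first-order signal. Liu et al. [4] obtain population limits of Data Shapley [6] for smooth learning procedures. Our bounds need neither smoothness nor an embedding.

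Summing point values is rejected in [1, Section 2.3] on the basis of a small example. Lee et al. [3] axiomatize this sum and show that splitting a group can change its dataset Shapley value. Jullum et al. [5] prove that the two notions agree under separability and independence assumptions. For utilities depending only on size, their asymptotic agreement follows from Neyman's renewal theorem [9], which needs only $p\to0$. Our results show what that condition must become for general monotone utilities. One step of our upper bound adapts the hypercontractive argument of Gavinsky et al. [10] for hidden matchings.

## 2 Problem Formulation and Main Concepts

The symbols $c,C$ denote positive absolute constants whose values may change.

### 2.1 Model

A *market* consists of a pool $D$ of $N$ points, a utility $u$, and sizes $n_1,\dots,n_I\ge1$ summing to $N$, with $I\ge2$. Set $n=\max_in_i$ and $p=n/N$. We assume the following throughout.

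**H1.** The function $u:2^D\to[0,1]$ is nondecreasing, with $u(\varnothing)=0$ and $u(D)=1$.

**H2.** The partition $\Pi=(D_1,\dots,D_I)$ is uniform among partitions of $D$ with $|D_i|=n_i$.

When all owners sample independently from one distribution, H2 holds conditionally on the pool.

The *learning curve* $w(m)$ is the mean utility of a uniform $m$-subset of $D$. For $0<a\le1/4$, the *boundary gain* is
$$\beta(a)=w(\lfloor aN\rfloor)+1-w(\lceil(1-a)N\rceil).$$
It vanishes exactly when $u=0$ on sets of size at most $aN$ and $u=1$ on sets of size at least $(1-a)N$.

### 2.2 Shapley Values

Write $D_S=\bigcup_{j\in S}D_j$. By Owen's formula [8], the Shapley value of owner $i$ is
$$\varphi_i=\int_0^1\mathbb E[u(D_S\cup D_i)-u(D_S)\mid\Pi]\,dt,\tag{1}$$
where $S$ contains each other owner independently with probability $t$. The vector $\varphi$ is nonnegative and sums to one.

Let $\sigma(x)$ be the Shapley value of $x$ in the game whose players are the $N$ points, and put $\sigma_i=\sum_{x\in D_i}\sigma(x)$.

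### 2.3 Pooled Rules

**Definition.** A rule is *pooled* if $\hat\varphi_i=\Phi_i(D_i,\zeta)$, where $\zeta$ is randomness independent of $\Pi$. The functions $\Phi_i$ may depend arbitrarily on $D$, $u$ and all the sizes.

Summed point values, leave-one-out and DU-Shapley are all pooled. To describe the last, let
$$\Gamma_i(y)=\mathbb E[u(R\cup D_i)-u(R)\mid D_i],\qquad \mu_{-i}=\frac{N-n_i}{I-1},$$
where $R$ is a uniform $y$-subset of $D\setminus D_i$. Averaging DU-Shapley over its internal sampling, with sample sizes rounded down, gives
$$\psi_i=\frac1I\sum_{k=0}^{I-1}\Gamma_i(\lfloor k\mu_{-i}\rfloor).$$
By Jensen's inequality, lower bounds on its error also hold for the unaveraged estimator. We also consider a random shift of the grid, a classical device in numerical integration:
$$\psi_i^\circ=\frac1I\sum_{k=0}^{I-1}\int_0^1\Gamma_i\big(\min\{\lfloor(k+x)\mu_{-i}\rfloor,\,N-n_i\}\big)\,dx.$$
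Finally, let $\Delta_i=\mathbb E\psi_i-n_i/N$. This deterministic quantity depends only on $w$ and the sizes.

## 3 The Limits of Pooling

All proofs appear in Appendix A.

### 3.1 Insights behind the Results

Two different effects limit accuracy. The first affects every pooled rule. Consider a bin of about $p^{-1/2}$ related points. With constant probability, two of them belong to the same large owner and therefore enter coalitions together. A utility that rewards unusually full bins turns this coincidence into a relative change of order $\sqrt p\ln I$ in the value of the bin's other points. Their owners cannot detect the coincidence from the pool.

The second effect comes from the grid of DU-Shapley. Give half the owners $n_0$ points and the other half $3n_0$ points, and take $u(A)=\mathbf 1\{|A|\ge N/2\}$. Then $I\psi_i$ is an integer, whereas $I\sigma_i\in\{1/2,3/2\}$. By Theorem 2 below, DU-Shapley has total error at least $1/2-o(1)$.

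### 3.2 Non-Asymptotic Bounds

**Theorem 1.** *Suppose that $p\le c$ and that the owners form two classes, each holding at least $N/4$ points. Large owners have size $n\ge2$, and small owners have size $n_0\le n$, with equality allowed. There is a utility satisfying H1 and $\beta(1/4)=0$ for which every pooled rule has*
$$\mathbb E\|\hat\varphi-\varphi\|_1\ge c\min\{1,\sqrt p\ln I\}.$$
*This remains true if the rule is also told the dataset of every small owner.*

**Theorem 2.** *For every market with $p\le1/2$, every $0<a\le1/4$, and each $\hat\varphi\in\{\sigma,\ \psi^\circ,\ \psi-\Delta\}$,*
$$\mathbb E\|\hat\varphi-\varphi\|_1\le C\Big(\beta(a)+\sqrt{p/a}\,\ln I\Big).$$

The third choice says that, up to this remainder, the error of $\psi$ on realized data is the vector $\Delta$ computed from the learning curve alone.

Let $\mathcal R(I,\bar p)$ be the supremum, over markets with $I$ owners, $p\le\bar p$ and $\beta(1/4)=0$, of the smallest expected $\ell_1$ error of a pooled rule.

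**Corollary 3.** *For $1/I\le\bar p\le c$,*
$$c\min\{1,\sqrt{\bar p}\ln I\}\le\mathcal R(I,\bar p)\le C\min\{1,\sqrt{\bar p}\ln I\}.$$
*In particular, as $I\to\infty$, this risk tends to zero if and only if $\bar p\ln^2I\to0$.*

The uniform limit for coalition sizes that motivates DU-Shapley [1, Theorem 1] holds whenever $p\to0$. Indeed, given its number of owners, a random coalition's share has variance at most $p$. Taking $\bar p=1/\ln^2I$ shows that this limit can hold while every pooled rule fails.

### 3.3 An Exact Criterion for DU-Shapley

Let $\nu$ be a probability measure on $(0,1)$, with distribution function $F$. An *$F$-sequence* is a sequence of markets satisfying
$$I\to\infty,\qquad N/I\to\infty,\qquad p\ln^2I\to0,\qquad w(m)=F(m/N).$$
By Theorem 2, $\sigma$ and $\psi^\circ$ are consistent along every $F$-sequence.

**Theorem 4.** *We have $\mathbb E\|\psi-\varphi\|_1\to0$ along every $F$-sequence if and only if*
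$$\hat\nu(\lambda):=\int e^{2\pi\mathrm i\lambda x}\,\nu(dx)\longrightarrow0\qquad(\lambda\to\infty).$$
*If this condition fails, consistency fails along an $F$-sequence with $u(A)=F(|A|/N)$ and all sizes within a factor six of each other.*

Such measures are called *Rajchman measures* [16]. They include all absolutely continuous measures and some singular ones.

For a counterexample, let the base-$b$ digits of $x$ be independent and uniform on $\{0,\dots,b-2\}$, with $b\ge3$. Then $F$ is Hölder of exponent $\ln(b-1)/\ln b$, which approaches one as $b$ grows. Since $\nu$ is not uniform, $\hat\nu(l)\ne0$ for some integer $l\ge1$. Invariance under multiplication by $b$ modulo one gives $\hat\nu(lb^k)=\hat\nu(l)$ for all $k$.

## 4 Conclusion

For randomly split data and monotone utilities without boundary gain, pooling is uniformly accurate precisely when the largest permitted share is $o(1/\ln^2I)$. DU-Shapley has an additional error caused by its grid, which a random shift removes from its mean.

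**Limitations.** The upper bounds do not cover owners with different distributions. They concern exact averages and do not control the cost or variance of estimating them. The boundary term cannot be dropped for summation: if $u(A)=\mathbf 1\{A\ne\varnothing\}$, then $\varphi_i=1/I$ and $\sigma_i=n_i/N$. Finally, sharpness is proved for the size profiles of Theorem 1, rather than for every profile.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 1

**Construction.** Put
$$g=\Big\lfloor\frac1{10\sqrt p}\Big\rfloor,\qquad M=\Big\lfloor\frac N{8n_0g}\Big\rfloor,\qquad\theta=\min\Big\{1,\sqrt{\frac{\ln M}{22g}}\Big\}.$$
For $p$ small enough,
$$N/16\le Mgn_0\le N/8,\quad M\ge g,\quad I\le16M^2,\quad\theta^2\ge1/g,\quad\theta g\ge4.$$
In particular $\theta^2\ge c\min\{1,\sqrt p\ln I\}$.

Choose disjoint bins $B_1,\dots,B_M\subseteq D$ of size $g$. Define
$$z(m)=\Big(1+\frac{\theta m}N\Big)^g,\qquad h_b(A)=\frac{(1+\theta)^{|A\cap B_b|}}{z(|A|)},\qquad H=\frac1M\sum_bh_b.$$
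With $\ell(m)=\min\{1,(2m/N-1/2)_+\}$ and $\chi=\min\{\ell,1-\ell\}$, set
$$u(A)=\ell(|A|)+\frac{\chi(|A|)}{\theta g}\min\{H(A),2\}.$$
Then $0\le u\le1$ and $\beta(1/4)=0$.

To check monotonicity, add a point to a set of size $m$, and let $\delta=\ell(m+1)-\ell(m)$. The function $\chi\le1/2$ changes by at most $\delta$. Since $z(m)/z(m+1)\ge1-\theta g/N$, the function $\min\{H,2\}$ falls by at most $2\theta g/N$. Thus $u$ increases by at least
$$\delta-\frac{2\delta}{\theta g}-\frac2N\min\{\chi(m),\chi(m+1)\}.$$
This is nonnegative, because the minimum is nonzero only if $\delta=2/N$.

**The cap is rarely reached.** Let $A$ be a uniform $m$-set and $t=m/N$. Sampling without replacement is dominated in convex order by sampling with replacement [11]. Hence $\mathbb Eh_b(A)\le1$ and
$$\mathbb Eh_b(A)^4\le\Big(\frac{1+t((1+\theta)^4-1)}{(1+t\theta)^4}\Big)^g\le e^{11\theta^2g}\le\sqrt M.$$
The $h_b(A)$ are increasing functions of disjoint coordinates of a uniform $m$-set, so they are negatively associated [12]. By [13], their sum is dominated in convex order by the sum of independent variables with the same marginals. Therefore
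$$\mathbb E[H\mathbf 1_{H>2}]\le2\,\mathbb E(H-\mathbb EH)^4\le CM^{-3/2}\le Cg^{-1/2}\theta^2.\tag{2}$$

**Comparing two owners.** Fix small owners $i\ne j$. Let $\mathcal E$ be the event that each holds exactly one binned point, and that these lie in different bins, say $B_b$ and $B_{b'}$. Choosing the two points and applying a union bound to the others gives
$$\mathbb P(\mathcal E)\ge n_0^2\cdot\frac{Mg}N\cdot\frac{(M-1)g}N\cdot\frac34\ge c.$$
Let $S$ contain each owner other than $i,j$ independently with probability $t$. Put $R=D_S$ and $m=|R|+n_0$. From (1),
$$\varphi_i-\varphi_j=\int_0^1\mathbb E[u(R\cup D_i)-u(R\cup D_j)\mid\Pi]\,dt.$$
On $\mathcal E$ this becomes
$$Mg(\varphi_i-\varphi_j)=\Lambda_b-\Lambda_{b'}+\mathrm{err},\qquad
\Lambda_b=\int_0^1\mathbb E\Big[\frac{\chi(m)}{z(m)}(1+\theta)^{|R\cap B_b|}\,\Big|\,\Pi\Big]dt,\tag{3}$$
where the error comes from the cap. Its integrand is bounded in absolute value by $\chi(m)h_b(A)\mathbf 1_{H(A)>2}$ with $A=R\cup D_i$, plus the corresponding term for $j,b'$.

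Given $S$ alone, $A$ is a uniform $m$-set and $D_i$ is a uniform $n_0$-subset of it. If $\chi(m)>0$, then
$$\mathbb E[\mathbf 1_{\mathcal E}h_b(A)\mid S,A]\le H(A)Mgn_0/m\le H(A).$$
Thus (2) gives
$$\mathbb E[\mathbf 1_{\mathcal E}|\mathrm{err}|]\le Cg^{-1/2}\theta^2.\tag{4}$$

**An unobserved coincidence.** On $\mathcal E$, condition on $\zeta$, all the small datasets, and the owners of the points of $B_{b'}$. This fixes $\hat\varphi_i$, $\hat\varphi_j$ and $\Lambda_{b'}$. It also fixes the number $r$ of points of $B_b$ held by large owners. Since $r\le g$ and $\mathbb E[r\mid\mathcal E]\ge(g-1)/4$, we have $\mathbb P(r\ge g/10\mid\mathcal E)\ge1/10$. Suppose $r\ge g/10$.

Place these $r$ points successively in uniform free slots of the large owners. At least $N/8$ slots remain free throughout, so each point joins an earlier one with probability at most $8gp$. As $8g^2p<1/2$, the points have $r$ distinct owners with probability at least $1/2$.

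Now place a specified pair first. Its first point lands with an owner disjoint from $B_{b'}$ with probability at least $1/2$. Its second then joins it with probability at least $(n-1)/N\ge p/2$. Hence the points have exactly $r-1$ distinct owners with probability at least $\binom r2p/8\ge c$.

By symmetry among large owners, $\Lambda_b$ is constant on each of these two events. Call its values $\gamma_0$ and $\gamma_1$. Start from the first configuration and take two large owners $l,l'$ holding a point of $B_b$. Give both points to $l$, or both to $l'$, and average the results. This yields
$$\gamma_1-\gamma_0=\frac{\theta^2}2\int_0^1\mathbb E\Big[\mathbf 1_{|S\cap\{l,l'\}|=1}\frac{\chi(m)}{z(m)}(1+\theta)^X\Big]dt,$$
where $X$ counts the remaining $g-3$ points of $B_b$ that lie in $R$.

Fix $t\in[2/5,3/5]$. Jensen's inequality, applied to each owner, gives $\mathbb E(1+\theta)^X\ge(1+t\theta)^{g-3}$. Tilting by $(1+\theta)^X$ preserves independence and changes at most $g$ inclusion probabilities, excluding those of $l,l'$. Under the tilted law, $m/N$ has mean within $(g+1)p\le\sqrt p$ of $t$ and variance at most $p/4$.

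With tilted probability at least $12/25-1/16$, we therefore have both $|S\cap\{l,l'\}|=1$ and $|m/N-t|\le3\sqrt p$. On this event $\chi(m)\ge1/5$ and $z(m)\le2(1+t\theta)^g$. It follows that $\gamma_1-\gamma_0\ge c\theta^2$.

The conditional mean distance of $\Lambda_b$ from any constant is thus at least $c\theta^2$. For $p$ small enough, (3) and (4) imply
$$\mathbb E|\hat\varphi_i-\varphi_i|+\mathbb E|\hat\varphi_j-\varphi_j|\ge\frac{c\theta^2}{Mg}\ge\frac{c\theta^2n_0}N.$$
Summing over at least $N/(16n_0)$ disjoint pairs of small owners proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $X_1,\dots,X_N$ be a uniform ordering of $D$. For an integer interval $J=(y,y']$, write $X_J=\{X_m:m\in J\}$ and
$$Z_J=u(X_{\le y'})-u(X_{\le y}),\qquad G_J(A)=\mathbb E[Z_J\mid X_J=A].$$
Abbreviate $G_m(x)=G_{\{m\}}(\{x\})$ and $v_m=w(m)-w(m-1)$. Then
$$\sigma(x)=\frac1N\sum_mG_m(x),\qquad\Gamma_i(y)=G_{(y,y+n_i]}(D_i).$$

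Give the owners independent uniform arrival times $\tau_i\in[0,1]$. Let $Y_i$ be the total size arriving before $i$, and let $\Sigma(t)=\sum_jn_j\mathbf 1_{\tau_j\le t}$. Set $\eta=p/a$. Chebyshev's inequality gives
$$\mathbb P\big(\Sigma(a/4)\ge aN/2\big)+\mathbb P\big(\Sigma(1-a/4)\le(1-a/2)N\big)\le8\eta.\tag{5}$$

#### A.2.1 Technical lemmata

The first lemma adapts the standard entropy subadditivity argument to sampling without replacement.

**Lemma 1.** *Let $B$ be a uniform $M$-subset of a finite set, and $B'$ a uniform $l$-subset of $B$. Let $Z\in[0,1]$ have mean $\alpha$ and be conditionally independent of $B'$ given $B$. For $L\ge1$,*
$$\mathbb E\big|\mathbb E[Z\mid B']-\alpha\big|\le2\sqrt{lL/M}\,(\alpha+e^{-L}).$$

*Proof.* Tilt the probability by $(Z+e^{-L})/(\alpha+e^{-L})\le e^{2L}$, and list $B$ in uniform order $x_1,\dots,x_M$. Let $N_0$ be the size of the ground set, and put
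$$\kappa_j=\ln(N_0-j+1)-\mathsf H(x_j\mid x_{<j}),$$
where $\mathsf H$ is entropy under the tilted law. The chain rule for relative entropy gives $\sum_j\kappa_j\le2L$.

Given $x_{<j}$, the points $x_j,x_{j+1}$ are distinct and have a common law $\pi$ on $N_0-j+1$ points. Their mutual information is therefore at least
$$-\ln\Big(1-\sum_x\pi(x)^2\Big)\ge\ln\frac{N_0-j+1}{N_0-j}.$$
Thus $\kappa_{j+1}\ge\kappa_j$, and the first $l$ points have relative entropy at most $2lL/M$. Apply Pinsker's inequality. ∎

**Lemma 2.** *Suppose $\beta(a)=0$ and $\eta\le1/2$. Let $Y\in\{0,\dots,N-n_i\}$ be independent of $D_i$, and put $s(m)=\mathbb P(Y<m\le Y+n_i)$. For $L\ge1$,*
$$\mathbb E\big|\mathbb E_Y\Gamma_i(Y)-\sigma_i\big|\le C\sqrt{\eta L}\Big(\sum_mv_ms(m)+e^{-L}\Big)+\sum_mv_m\Big|s(m)-\frac{n_i}N\Big|.$$

*Proof.* Let $|J|\le n$. Unless there are at least $aN/2$ positions on each side of $J$, all increments inside $J$ vanish. Otherwise, split $J$ into consecutive halves $J_1,J_2$, with lengths differing by at most one.

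Given $X_{J_1}$, the set of points after $J_1$ determines $Z_{J_1}$, and $X_{J_2}$ is a uniform subset of it. The symmetric statement holds for $Z_{J_2}$. Two applications of Lemma 1 give, for $L'\ge1$,
$$\mathbb E|G_J(X_J)-G_{J_1}(X_{J_1})-G_{J_2}(X_{J_2})|\le C\sqrt{\frac{|J|L'}{aN}}\,(\mathbb EZ_J+e^{-L'}).$$
Continue splitting, with $L'=L+h$ at depth $h$. At that depth we split at most $2^h$ disjoint intervals, each of length at most $2^{1-h}n$. Summing over $h$,
$$\mathbb E\Big|G_J(X_J)-\sum_{m\in J}G_m(X_m)\Big|\le C\sqrt{\eta L}\,(\mathbb EZ_J+e^{-L}).$$
Average over the order inside $X_J$, and then over $J=(Y,Y+n_i]$. This approximates $\mathbb E_Y\Gamma_i(Y)$, within the first claimed error term, by
$$\sum_{x\in D_i}\sum_m\frac{s(m)}{n_i}G_m(x).$$
As $G_m\ge0$ has mean $v_m$, replacing $s(m)/n_i$ by $1/N$ costs at most the second term. ∎

Next we prove the quantitative form of Neyman's theorem [9] that we need.

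**Lemma 3.** *Suppose $\eta\le1/4$, and let $m$ be an integer with $aN\le m\le(1-a)N+1$. Then $s_i=\mathbb P(Y_i<m\le Y_i+n_i)$ satisfies*
$$\sum_i|s_i-n_i/N|\le C\sqrt\eta\ln I.$$

*Proof.* Order the owners by decreasing size. Let $T$ be the time at which $\Sigma$ reaches $m$, so $s_i=\mathbb P(T=\tau_i)$. For $0\le y<n$, let $T^{j,y}$ be the time at which the total without owner $j$ reaches $m-y$. Put $s_i^{j,y}=\mathbb P(T^{j,y}=\tau_i)$. Then
$$\sum_{y=0}^{n_j-1}s_i^{j,y}=\sum_{y=0}^{n_i-1}s_j^{i,y}.\tag{6}$$
Indeed, for $i\ne j$ both sides equal $\sum_{y<n_j,\,y'<n_i}\mathbb P(W=m-1-y-y')$, where $W$ is the size of the other owners arriving before an independent uniform time.

*Stability.* Suppose $\delta\le n$, $\sum_l\min\{1,n_l/\delta\}\ge r\ge1$, $n_j\le\delta$ and $y<\delta$. We claim
$$\sum_{l\le2r}|s_l^{j,y}-s_l|\le\epsilon_r:=\frac{C\ln I}{\sqrt{ar}}+C\eta.\tag{7}$$
Between $T$ and $T'=T^{j,y}$, the process $\Sigma$ stays in $(m-\delta,m+\delta)$. By the exponential Markov inequality, a time interval of length $\ell$ receives total size below $2\delta$ with probability at most $e^{2-r\ell/2}$. A union bound over a grid of mesh comparable to, and at least, $10\ln I/r$ gives $\|T-T'\|_2\le C\ln I/r$. Here we used $r\le I$.

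The time $T$ is Lipschitz in $\tau$, with $\partial T/\partial\tau_l=\mathbf 1_{T=\tau_l}$ almost everywhere, and likewise for $T'$. Take $\chi(t)=\min\{1,4t/a,4(1-t)/a\}$. Integration by parts gives
$$\mathbb E[\chi(\tau_l)(\mathbf 1_{T=\tau_l}-\mathbf 1_{T'=\tau_l})]=-\mathbb E[\chi'(\tau_l)(T-T')].$$
The variables $\chi'(\tau_l)$ are orthogonal, with second moment $8/a$. By Bessel and Cauchy–Schwarz, the absolute values of these terms sum over $l\le2r$ to at most $4\sqrt{r/a}\,\|T-T'\|_2$. Removing $\chi$ costs at most $\mathbb E[2-\chi(T)-\chi(T')]\le16\eta$, by (5). This proves (7).

*Comparison across scales.* Set $r_h=2^h\lfloor1/p\rfloor$. Divide the owners into blocks $\mathcal B_0=(0,2r_0]$ and $\mathcal B_h=(r_h,2r_h]$ for $h\ge1$, truncated at $I$. Let $\mathcal T_h=\bigcup_{h'\ge h}\mathcal B_{h'}$, and write $s(\cdot),n(\cdot)$ for sums over sets of owners. For every nonempty block, (7) applies with $r=r_h$ and $\delta$ the largest size in $\mathcal T_h$.

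For $j\in\mathcal B_h$, sum (6) over $i\in\mathcal T_h$. The left side is within $n_j\epsilon_{r_h}$ of $n_js(\mathcal T_h)$, because the probabilities sum to one and (7) covers the complement of $\mathcal T_h$. The right side equals $n(\mathcal T_h)s_j$ up to errors whose absolute values sum over $j\in\mathcal B_h$ to at most $n(\mathcal T_h)\epsilon_{r_h}$. Consequently
$$\sum_{j\in\mathcal B_h}\Big|s_j-n_j\frac{s(\mathcal T_h)}{n(\mathcal T_h)}\Big|\le2\epsilon_{r_h}.$$
Let $s^{(h)}$ be the probability vector equal to $s$ outside $\mathcal T_h$ and proportional to the sizes inside. Then $\|s^{(h+1)}-s^{(h)}\|_1\le4\epsilon_{r_h}$. These vectors run from $(n_i/N)_i$ to $s$ in $O(\ln I)$ steps. Summing proves the lemma. ∎

We now control the dependence on the other owners' partition. We use three standard moment inequalities [17, 18], for $q\ge2$.

* **Maurey.** If a transposition changes a function $Z$ of a uniform permutation of $N$ elements by at most $\delta$, then $\|Z-\mathbb EZ\|_q\le C\delta\sqrt{qN}$.
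* **Talagrand.** If $Z$ is a convex $\delta$-Lipschitz function of independent variables in $[-1,1]$, then $\|Z-\mathbb EZ\|_q\le C\delta\sqrt q$.
* **Bonami.** A polynomial $h$ of degree at most $d$ in independent fair bits satisfies $\|h\|_q\le q^{d/2}\|h\|_2$.

We also use the harmonic decomposition on sets of fixed size [14]. Identify sets with indicator vectors. Let $V_d$ be the span of the coordinate permutations of
$$P_d(x)=\prod_{l=1}^d(x_{2l-1}-x_{2l}).$$
The $V_d$ are pairwise inequivalent, absolutely irreducible representations of the symmetric group. The functions on $m$-sets form the orthogonal sum of their restrictions for $d\le\min\{m,N-m\}$. By Schur's lemma, an invariant bilinear form vanishes between different $V_d$ and is unique up to a scalar on each.

Fix an invariant inner product on $V_d$, and rescale each restriction map by a positive number to make it isometric. A function $f$ on $m$-sets then has components $f_d\in V_d$, with $\sum_d\|f_d\|^2=\mathbb Ef^2$.

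**Lemma 4.** *Let $(A,A')$ be uniform subject to $|A|=sN$, $|A'|=s'N$ and $|A\cap A'|=(ss'+\rho)N$, where $s,s'\in[1/8,7/8]$. Then*
$$\operatorname{Cov}(f(A),f'(A'))=\sum_{d\ge1}\omega_d\langle f_d,f_d'\rangle,\qquad|\omega_d|\le1,\qquad\omega_1=\frac\rho{\sqrt{s(1-s)s'(1-s')}}.$$
*For $1\le d\le N/100$, the following also hold.*

*(i) $|\omega_d|\le(C|\rho|+C\sqrt{d/N})^d$.*

*(ii) If all four cells determined by $A,A'$ have at least $N/32$ points, then $|\omega_{d'}|\le e^{-cd}$ for every $d'\ge d$.*

*(iii) If $0\le f\le1$ and $L\ge1$, then $\|f_d\|\le(\mathbb Ef+e^{-L})(C(1+L/d))^{d/2}$.*

*Proof.* Schur's lemma gives the expansion, with
$$\omega_d=\frac{\mathbb E[P_d(A)P_d(A')]}{\|P_d(A)\|_2\|P_d(A')\|_2}.$$
For $d=1$ the numerator is $2N\rho/(N-1)$, and $\|P_1(A)\|_2^2=2Ns(1-s)/(N-1)$. In general, $P_d(A)^2$ indicates that $A$ splits each of $d$ pairs. This has probability at least $c^d$ when $d\le N/100$.

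(i) Fix $A,A'$ and order the points at random. Form $K=\lfloor N/2\rfloor$ consecutive pairs, and let $\xi_l\in\{0,\pm1\}$ be the product of the two indicator differences on pair $l$. The numerator equals $\mathbb Ee_d(\xi)/\binom Kd$, where $e_d$ is the elementary symmetric polynomial. With $\bar\xi$ the average, every complex $z$ satisfies
$$\Big|\prod_l(1+z\xi_l)\Big|\le\exp\big(K|z||\bar\xi|+K|z|^2/2\big).$$
Cauchy's estimate at radius $d/(K(|\bar\xi|+\sqrt{d/K}))$ gives
$$|e_d(\xi)|\Big/\binom Kd\le C^d\big(|\bar\xi|+\sqrt{d/K}\big)^d.$$
Finally, Maurey's inequality gives $\|\bar\xi\|_d\le C|\rho|+C\sqrt{d/N}$.

(ii) The quantity $\omega_{d'}^2$ is at most the probability that $A'$ splits $d'$ random disjoint pairs, given that $A$ does. Under this conditioning, each of the first $d$ pairs lies inside $A'$ with probability at least $(1/32-1/100)^2$, whatever the earlier pairs were.

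(iii) Realize $A$ and a set $R$ as initial segments of one uniform ordering, with $|R|$ an independent $\mathrm{Binomial}(N,1/2)$ variable. Then $\mathbb E[P_d(R)\mid A]=\lambda P_d(A)$. Indeed, both sides vanish by symmetry if $A$ leaves a pair unsplit. Otherwise $\lambda$ is the probability that $R$ still splits every pair. Restricting to $N/4\le|R|\le3N/4$ shows $\lambda\ge c^d$.

The identity extends linearly to $h\in V_d$. Jensen's and Bonami's inequalities give
$$\|h(A)\|_q\le\lambda^{-1}q^{d/2}\|h(R)\|_2\le(Cq)^{d/2}\|h(A)\|_2,$$
where the ratio of the two $L^2$ norms is computed on $P_d$. By Hölder's inequality,
$$\|f_d\|\le(Cq)^{d/2}(\mathbb Ef)^{1-1/q}\le(Cq)^{d/2}e^{L/q}(\mathbb Ef+e^{-L}).$$
Take $q=2+L/d$. ∎

**Lemma 5.** *Let $\Pi$ be a uniform partition of $N$ points into blocks of prescribed sizes at most $pN$, where $p\le1$. Let $S$ contain each block independently with probability $t\in(0,1)$. For each $S$, let $f^S$ be a set function with values in $[0,1]$, and put $\alpha=\mathbb Ef^S(D_S)$. For $L\ge\ln(e/p)$,*
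$$\mathbb E\big|\mathbb E[f^S(D_S)\mid\Pi]-\alpha\big|\le CL\sqrt{\frac p{\min\{t,1-t\}}}\,(\alpha+e^{-L}).$$

*Proof.* The left side is at most $2\alpha$. We may therefore assume that $L\sqrt{p/\min\{t,1-t\}}$ is below a sufficiently small constant. Note that $N\ge1/p$ and $e^{-L}\le p$.

*The case $1/4\le t\le3/4$.* Let $p_j$ be the block shares, $\xi_j=\mathbf 1_{j\in S}-t$, and $s=|D_S|/N$. Since $\sum p_j^2\le p$, Hoeffding's inequality gives $\mathbb P(s\notin[1/8,7/8])\le e^{-3L}$. We set $f^S=0$ for such $S$, at a cost of at most $2e^{-3L}$.

Let $S'$ be an independent copy of $S$. By Lemma 4, the variance of $\mathbb E[f^S(D_S)\mid\Pi]$ equals
$$\mathbb E\sum_{d\ge1}\omega_d\langle f_d^S,f_d^{S'}\rangle,\qquad\text{with}\quad\rho=\sum_jp_j\xi_j\xi_j'-(s-t)(s'-t).$$
Choose $d_0=\lceil CL\rceil$ so that (ii) gives the bound $e^{-3L}$. Our smallness assumption ensures $d_0\le N/100$. It also ensures, by Hoeffding's inequality, that the cell condition fails with probability at most $e^{-3L}$. Levels above $d_0$ thus contribute at most $2pe^{-2L}$.

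For the other levels, put $\bar\alpha=\alpha+e^{-L}$ and $\bar\alpha_S=\mathbb E[f^S(D_S)\mid S]+e^{-L}$. Let $Q$ be the law of $S$ tilted by $\bar\alpha_S/\bar\alpha\le e^{2L}$. For any variable $Z$ we have $\|Z\|_{L^d(Q)}\le e^2\|Z\|_{d+L}$. Talagrand's inequality therefore gives, for nonnegative convex $\delta$-Lipschitz $\Psi$ and $d\le d_0$,
$$\|\Psi(\xi)\|_{L^d(Q)}\le\mathbb E\Psi(\xi)+C\delta\sqrt L,\qquad\|\langle z,\xi\rangle\|_{L^d(Q)}\le C\sqrt L\,\|z\|_2.\tag{8}$$
Apply this to the seminorm $\Psi(z)=\|\sum_jp_jz_j\xi_j'\|_{L^d(Q)}$. It is $Cp\sqrt L$-Lipschitz by (8), and $\mathbb E\Psi(\xi)\le C\sqrt{dp}$ by Fubini and Hoeffding. Also $\|s-t\|_{L^d(Q)}\le C\sqrt{pL}$. Hence
$$\|\rho\|_{L^d(Q\otimes Q)}\le C\sqrt{dp}+CpL\le C\sqrt{dp}.$$
By (i) and (iii), level $d\le d_0$ contributes at most
$$\bar\alpha^2\big(C(1+L/d)\sqrt{dp}\big)^d\le\bar\alpha^2(CL\sqrt p)^d.$$
The levels from $2$ to $d_0$ sum to at most $C\bar\alpha^2L^2p$.

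For level one, put $W=f_1^S/(\bar\alpha_S\sqrt{s(1-s)})$, with $W=0$ on the discarded $S$. Then $\|W\|\le C\sqrt L$ by (iii). The contribution is
$$\bar\alpha^2\Big(\sum_jp_j\|\mathbb E_Q\xi_jW\|^2-\|\mathbb E_Q(s-t)W\|^2\Big)\le C\bar\alpha^2pL\,\mathbb E_Q\|W\|^2\le C\bar\alpha^2pL^2.$$
The first inequality uses the linear bound in (8) with $d=2$, by duality in each coordinate of $W$. Taking the square root of the variance finishes this case.

*The remaining cases.* By complementation, suppose $t<1/4$. Write $t=\vartheta^r$ with $r$ an integer and $\vartheta\in[1/4,1/2]$. Let $S_0$ contain all blocks, and obtain $S_l$ by retaining each block of $S_{l-1}$ with probability $\vartheta$. Take $S=S_r$.

The pairs $(S_l,D_{S_l})$ form a Markov chain, so $M_l=\mathbb E[f^S(D_S)\mid S_l,D_{S_l}]$ is a martingale starting at $\alpha$. Given $(S_{l-1},D_{S_{l-1}})$, the partition of $D_{S_{l-1}}$ is uniform.

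Put $x_l=\vartheta^{l-1}/p$. By Chernoff's inequality, the shares within $D_{S_{l-1}}$ are at most $2/x_l$, except with probability $e^{-x_l/8}\le e^{-L}x_l^{-1/2}$. The first case and Jensen's inequality give
$$\mathbb E\big|\mathbb E[M_l-M_{l-1}\mid\Pi]\big|\le CLx_l^{-1/2}(\alpha+e^{-L}).$$
Sum this geometric series. ∎

#### A.2.2 Completing the proof

**Removing the boundary.** The rules $\varphi,\sigma,\psi,\psi^\circ$ are linear in the utility, as is $\Delta=\mathbb E\psi-\mathbb E\sigma$. Apply one of the four rules to an arbitrary set function $h$. The expected absolute value of coordinate $i$ is at most
$$\sum_ms_i(m)\,\mathbb E|h(X_{\le m})-h(X_{\le m-1})|,$$
where $s_i(m)$ is the probability that the rule assigns position $m$ to $i$. For $\varphi$ and $\sigma$ these probabilities sum to one over $i$. For $\psi$ and $\psi^\circ$, they are at most $(n_i/\mu_{-i}+1)/I$ and sum to at most three.

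Taking $h=u$ shows that all the errors in Theorem 2 are bounded by a constant. We may thus assume that $\varepsilon=\sqrt\eta\ln I$ is small.

Now replace $u$ by zero on sets of size at most $aN$, and by one on sets of size at least $(1-a)N$. The difference has expected total variation at most $2\beta(a)$ along a uniform ordering. It therefore suffices to prove a bound $C\varepsilon$ when $\beta(a)=0$. Set $L=3\ln I$.

**Summed point values.** In (1), times outside $[a/4,1-a/4]$ contribute total expected value at most $8\eta$, by (5). At the other times, condition on $D_i$ and apply Lemma 5 to the remaining pool, whose shares are at most $2p$. Since $\sum_i\mathbb E\varphi_i=1$,
$$\sum_i\mathbb E\big|\varphi_i-\mathbb E[\varphi_i\mid D_i]\big|\le16\eta+CL\sqrt\eta\,(1+Ie^{-L})\le C\varepsilon.$$
Moreover, $\mathbb E[\varphi_i\mid D_i]=\mathbb E_{Y_i}\Gamma_i(Y_i)$. Sum Lemma 2 over $i$, and use Lemma 3 at every $m$ with $v_m>0$. This gives $\mathbb E\|\varphi-\sigma\|_1\le C\varepsilon$.

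**The shifted grid.** Apply Lemma 2 to the random sample size defining $\psi_i^\circ$. Whenever $v_m>0$, we have $s(m)=n_i/(I\mu_{-i})$. Since $|I\mu_{-i}-N|\le n$,
$$\mathbb E\|\psi^\circ-\sigma\|_1\le C\sqrt{\eta L}+Cp\le C\varepsilon.\tag{9}$$

**The original grid.** For $0\le y\le y'\le N-n_i$,
$$\Gamma_i(y')-\Gamma_i(y)=\mathbb E[Z_{(y+n_i,y'+n_i]}\mid X_{\le n_i}=D_i]-\mathbb E[Z_{(y,y']}\mid X_{>N-n_i}=D_i].$$
If $y'-y\le n$, each increment either vanishes or has at least $aN/2$ positions on both sides. Apply Lemma 1 to the points preceding the first increment and to those following the second. The centered difference has $L^1$ norm at most
$$C\sqrt{\eta L}\,\big(w(y'+n_i)-w(y+n_i)+w(y')-w(y)+e^{-L}\big).$$
Each shifted sample size lies between its original grid point and the next one, at distance at most $n$. The last grid point does not move. Averaging over the grid, the increments of $w$ telescope, so
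$$\sum_i\mathbb E\big|(\psi_i-\mathbb E\psi_i)-(\psi_i^\circ-\mathbb E\psi_i^\circ)\big|\le C\sqrt{\eta L}\,(2+Ie^{-L}).$$
Combine this with the centered form of (9) and $\mathbb E\sigma_i=n_i/N$. We obtain $\mathbb E\|\psi-\Delta-\sigma\|_1\le C\varepsilon$, which completes the proof. ∎

### A.3 Proof of Corollary 3

The upper bound follows from Theorem 2 and $\|\sigma-\varphi\|_1\le2$.

For the lower bound, if $\bar p\le8/I$, apply Theorem 1 with all sizes equal to two. Otherwise let $k=\lceil1/\bar p\rceil\le I/4$. Take $k$ owners of size $I-k$ and $I-k$ owners of size $k$. Each class holds half the data, and $p=1/(2k)\in[\bar p/4,\bar p]$. Theorem 1 applies again. ∎

### A.4 Proof of Theorem 4

Along an $F$-sequence, $\beta(a)\le F(a)+1-F(1-a)$, which tends to zero with $a$. Theorem 2 therefore gives
$$\mathbb E\|\psi-\varphi\|_1=\|\Delta\|_1+o(1).$$

Put $\lambda_i=N/\mu_{-i}$ and $r_i=n_i/\mu_{-i}=\lambda_i-(I-1)$. Let $x'=\lceil Nx\rceil/N$ and $\kappa(t)=\lceil t\rceil-t$. The number $I\,\mathbb E\psi_i$ is the $\nu$-integral of the number of $k\in\{0,\dots,I-1\}$ in $[\lambda_ix'-r_i,\lambda_ix')$.

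For $x\in[p,1-p]$, the restriction on $k$ is automatic, and this count equals
$$r_i+\kappa(\lambda_ix')-\kappa(\lambda_ix'-\lambda_i).$$
For other $x$, both the count and this expression lie in $[0,r_i+1]$. Those $x$ have vanishing $\nu$-measure, and $\sum_i|r_i/I-n_i/N|\le Cp$. Hence
$$\|\Delta\|_1=\frac1I\sum_i\Big|\int\big[\kappa(\lambda_ix')-\kappa(\lambda_ix'-\lambda_i)\big]\,\nu(dx)\Big|+o(1).\tag{10}$$

**Sufficiency.** Suppose $\hat\nu$ vanishes at infinity. We have $\lambda_i\ge I-1$ and $|\lambda_i(x'-x)|\le2I/N\to0$. By Weyl's criterion, both arguments of $\kappa$ become uniform modulo one, uniformly in $i$. Since $\kappa$ is periodic and Riemann integrable, both integrals tend to $1/2$. Thus (10) tends to zero.

**Necessity.** Suppose consistency holds along all $F$-sequences with $u(A)=F(|A|/N)$ and size ratios at most six.

For a large rational $\lambda$, take $I=\lfloor\lambda\rfloor$. Give $\lfloor I/3\rfloor$ owners the share $(\lambda-I+1)/\lambda$, and divide the rest equally. All shares lie in $[1/(3I),2/I]$. Choose $N\ge I^2$ so that every $n_i$ and $\mu_{-i}$ is an integer. The selected owners have $\lambda_i=\lambda$, and integrality lets us replace $x'$ by $x$ in the count. By (10),
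$$\mathcal S(\lambda):=\int[\kappa(\lambda x)-\kappa(\lambda x-\lambda)]\,\nu(dx)\longrightarrow0$$
as $\lambda\to\infty$ through the rationals.

Let $\varrho$ be the sum of $\nu$ and its image under $x\mapsto1-x$. Write $((t))=t-\lfloor t\rfloor-1/2$ for nonintegers and $((t))=0$ for integers. Let $E$ be the countable set of $\lambda$ for which $\lambda x$ is an integer for some atom $x$ of $\varrho$. At every $\lambda\notin E$ with $\lambda>0$, the function $\mathcal S$ is continuous and
$$\mathcal S(\lambda)=-\int((\lambda x))\,\varrho(dx).$$
Approximating by rationals, these integrals tend to zero as $\lambda\to\infty$ outside $E$.

Davenport [15] proved that, with $\operatorname{mob}$ denoting the Möbius function,
$$\sum_{l\ge1}\frac{\operatorname{mob}(l)}l((lt))=-\frac{\sin2\pi t}\pi\qquad\text{uniformly in }t\in\mathbb R.$$
Truncating this series shows that $\int\sin(2\pi\lambda x)\,\varrho(dx)\to0$ along those $\lambda$ with no positive integer multiple in $E$. Such $\lambda$ are dense, so continuity removes the restriction.

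Let $\varrho^*$ be $\varrho$ minus its reflection about zero. We have shown that the Fourier transform of this signed measure vanishes at infinity. The property is preserved under multiplication by a trigonometric polynomial. By approximation in $L^1(|\varrho^*|)$, it is preserved under multiplication by any bounded measurable function, a classical observation of Milicer-Grużewska (see [16]).

Finally, $\varrho^*=\varrho\ge\nu$ on $(0,1)$, so $\nu$ is such a multiple of $\varrho^*$. Therefore $\hat\nu(\lambda)\to0$. ∎
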